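\documentclass{amsart}
\usepackage{amssymb,amsmath,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\cY{{\mathcal Y}}
\def\cT{{\mathcal T}}
\def\cE{{\mathcal E}}
\def\cM{{\mathcal M}}
\def\sk{{\mathsf k}}
\def\eps{\varepsilon}
\def\TV{\operatorname{TV}}
\def\dist{\operatorname{dist}}

\begin{document}

\title[Linear rates for $\ell_0$ image restoration]{Linear Error Rates for
$\ell_0$ Wavelet Frame Based Image Restoration, and a Barrier for All Convex
Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang, Dong and Lu proposed to restore images by penalizing the number of
nonzero wavelet frame coefficients. They found numerically that this improves
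on $\ell_1$ models in tomography and deblurring. We prove such an improvement
in the order of the $L^1$ error, and we prove it against every convex model.
Our main estimate says that the X-ray transform is Lipschitz stable on images
with sparse frame coefficients. The constant is of the order of the square
root of the edge length, whatever the resolution, the gray values and the
shape of the edges. Hence the $\ell_0$ model has error $O(\delta)$ at noise
level $\delta$, with no source condition. Every convex model has worst-case
error at least of order $\delta\sqrt{\log(1/\delta)}$, already on the
translates of any one cartoon image. For two-level block images under uniform
blur the gap is polynomial: the $\ell_0$ model has error $O(\delta)$, and no
convex model does better than order $\delta^{2/3}$. The polynomial gap
persists under Gaussian white noise.
\end{abstract}

\maketitle

\section{Introduction}\label{introduction}

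Nonconvex penalties often restore sharper images than convex ones. They are
also harder to minimize. It is therefore important to know whether their
advantage is real, or whether a better designed convex penalty would do as
well. In this paper we answer this question for the $\ell_0$ wavelet frame
model of \cite{ZDL}, in tomography and for a class of deblurring problems.

\subsection{Image Restoration}

An image is a function $u$ on $\Omega=(0,1)^d$, $d\ge2$, extended by zero. We
observe
\[
 f=Au+\eta,
\]
where $A$ is a linear operator into a Hilbert space $H$ and $\eta$ is noise of
level $\delta$. In computed tomography (CT), $A$ is the X-ray transform. In
deblurring, it is a convolution. Both problems are ill-posed, so the error of
least squares on a grid of mesh size $h$ is not bounded by a multiple of
$\delta$ as $h\to0$. We look for bounds that are uniform in $h$. The error is
measured in $L^1$, which weighs a misplaced edge by its contrast times the
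area that it sweeps.

\subsection{Wavelet Frame Based Approaches}

Let $W$ be an undecimated tight wavelet frame transform \cite{RS}. The
analysis based approach penalizes a weighted $\ell_1$-norm of $Wu$. Its
relation to total variation is established in \cite{CDOS}. The synthesis based
and balanced approaches penalize the $\ell_1$-norm of coefficients $\alpha$
with $u=W^\top\alpha$. All three are \emph{convex models}, by which we mean
problems
\begin{equation}\label{convex}
 \min_{v\in L^2(\Omega)}\ \tfrac12\|Av-f\|^2+R(v)
\end{equation}
with $R$ proper and convex, that have a solution for each $f$. We allow
$R=+\infty$, so pixel grids and box constraints are included. So are curvelet
penalties and learned convex regularizers.

Zhang, Dong and Lu \cite{ZDL} replaced the $\ell_1$-norm of $Wu$ by the number
of its nonzero entries, and applied the penalty decomposition (PD) method of
\cite{LZ}. Their theorems concern the inner iteration of that method. Their
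evidence that the model restores images better is numerical.

\subsection{Motivations and Contributions}

Under a restricted isometry condition, $\ell_1$ minimization already recovers
images with sparse frame coefficients stably \cite{CENR}. The starting point
of \cite{ZDL} is that the operators of image restoration do not satisfy such
conditions. Two questions follow. Is there an estimate that takes the place of
restricted isometry for these operators? And does the $\ell_0$ model gain from
it something that convex models cannot?

Linear rates for $\ell_1$ regularization are known when the unknown has
finitely many nonzero coefficients and satisfies a source condition
\cite{GHS}. An edge, however, has more nonzero coefficients at each finer
resolution. For CT with finitely many random views, Alberti, Felisi,
Santacesaria and Trapasso \cite{AFST} obtain an $L^2$ estimate with noise term
$h^{-1/2}\delta$, which gives the rate $\delta^{1/2}$ for cartoon images.
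Rates over classes of bounded variation are found in \cite{AM}. For block
images and low-frequency data, Holler and Wirth \cite{HW} prove H\"older-type
$L^1$ bounds for anisotropic total variation. Lipschitz stability in inverse
problems is known for fixed partitions \cite{AV} and for finite-dimensional
manifolds of unknowns \cite{AAS}. For penalties on the jump set, convergence
as $\delta\to0$ is proved in \cite{RR}, and parametric rates in one dimension
in \cite{BBM}.

As for lower bounds, Fan and Guan \cite{FG} show that total variation
denoising is inferior to $\ell_0$ denoising on a chain, while noting that it
is nearly optimal on a two-dimensional lattice. Celentano and Montanari
\cite{CM} prove a barrier for convex penalties in regression with Gaussian
random designs. We know of no earlier barrier of this kind for tomography or
deblurring.

\subsection*{Contributions}
We prove the following results.
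\begin{itemize}
\item[1)] The X-ray transform $X$ satisfies
\begin{equation}\label{informal}
 \|w\|_{L^1}\le C\,(\text{edge length of }w)^{1/2}\,\|Xw\|,
\end{equation}
where edge length means the normalized number of nonzero high-pass frame
coefficients (Theorem \ref{stability}). The edges are unknown and arbitrary,
and no bound on the gray values is assumed.
\item[2)] In CT the $\ell_0$ model has error $O(\sqrt P\,\delta)$ on all
images of edge length at most $P$, which is optimal (Theorem \ref{ctupper}).
The worst-case error is at least of order $\delta^{4/5}$ for the analysis
based approach (Theorem \ref{cttv}), and at least of order
$\delta\sqrt{\log(1/\delta)}$ for every convex model (Theorem \ref{ctlower}).
\item[3)] For two-level block images, such as bar codes and matrix codes, the
$\ell_0$ model has error $O(\delta)$ under any blur (Theorem \ref{blurupper}).
Under uniform or horizontal motion blur, every convex model has worst-case
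error at least of order $\delta^{2/3}$ (Theorem \ref{blurlower}). Theorem
\ref{white} treats Gaussian white noise.
\end{itemize}
In the lower bounds for general convex models, $R$ may be designed with
knowledge of $A$, of $\delta$, and of the true image up to a translation.

For $w$ with values in $\{0,\pm1\}$, inequality \eqref{informal} follows from
the interpolation inequalities of Cohen, Dahmen, Daubechies and DeVore
\cite{CDDD}; see also \cite{CO}. On shape-regular meshes it is related to the
inverse estimates of \cite{DFGHS}. The difficulty in general is that a region
can be surrounded, at many scales at once, by small regions carrying much
larger values of the opposite sign.

Section \ref{method} describes the model and proves \eqref{informal}. Section
\ref{CT} treats CT, and Section \ref{blur} treats deconvolution.

\section{Model and Stability}\label{method}

We first fix notation. Let $h=1/N$. A \emph{pixel function} is a compactly
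supported real function that is constant on each cube $h(k+[0,1)^d)$,
$k\in\Z^d$. We identify it with a sequence on $\Z^d$. Those vanishing outside
$[0,1)^d$ form the space $V_h$. For $p\ge1$, $\|\cdot\|_p$ is the norm of
$L^p(\R^d)$. For an array $\alpha$ of frame coefficients, $\|\alpha\|_0$ is
the number of nonzero entries and $\|\alpha\|_1=h^d\sum|\alpha_{\bm i}|$. The
Fourier transform of images is unitary, and that of a convolution kernel is its
multiplier. We put
\[
 \|w\|_*^2=\int_{\R^d}|\xi|^{-1}|\hat w(\xi)|^2\,d\xi .
\]
By the Fourier slice theorem \cite{Nat}, the $L^2$-norm of $Xw$ on the space
of lines is a constant multiple of $\|w\|_*$ for $w\in L^1\cap L^2$. We
normalize $X$ so that $\|Xw\|=\|w\|_*$. Note that $\|w\|_*\le C\|w\|_2$ for
$w\in L^2(\Omega)$. The positive constants $c,C$ may change from line to line.
They never depend on $h$ or $\delta$.

\subsection{Model}

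Let $g_0,\dots,g_M$ be finitely supported real filters on $\Z$ with
\begin{equation}\label{UEP}
 \sum_{j=0}^M|\hat g_j|^2=1,\qquad \hat g_0(0)=1,\qquad
 |\hat g_0(\xi)|<1\ \text{ for }\xi\notin2\pi\Z .
\end{equation}
Let $m\ge1$ be the least order of vanishing of $\hat g_1,\dots,\hat g_M$ at
$0$. The B-spline framelets of \cite{RS} satisfy \eqref{UEP} with $m=1$. Let
$W$ be the undecimated tensor product transform on $\Z^d$ with a fixed number
of levels. We write $W'$ for its finest high-pass part. This consists of the
convolutions with $g_{j_1}\otimes\dots\otimes g_{j_d}$ for all bands
$(j_1,\dots,j_d)\ne0$. Define
\[
 J(v)=h^{d-1}\sum_{\bm i}\omega_{\bm i}\|(Wv)_{\bm i}\|_0 .
\]
The weights $\omega_{\bm i}\ge0$ are uniformly bounded, vanish on the low-pass
band, and are at least $1$ on the bands of $W'$. The factor $h^{d-1}$ makes
$J$ a measure of edge length. The model of \cite{ZDL} is
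\begin{equation}\label{l0}
 \min_{v\in\cY}\ E(v):=\tfrac12\|Av-f\|^2+\lambda J(v),
\end{equation}
where $\cY\subseteq V_h$ is closed. Since $J$ is lower semicontinuous and our
operators are injective, minimizers exist.

\subsection{An Inequality for Step Functions}

For a pixel function $v$, let $P_a(v)$ be the number of jumps of $v$ on a line
parallel to the $a$th axis, integrated over all such lines.

\begin{proposition}\label{core}
Let $w,w_1,\dots,w_d$ be pixel functions. Put $P=\sum_aP_a(w_a)$ and
$\beta=\sum_a\|w-w_a\|_1$. Then
\[
 \|w\|_1\le C\big(P^{1/2}\|w\|_*+\beta\big),
\]
where $C$ depends only on $d$.
\end{proposition}

\begin{proof}
We construct a function $\varphi$ with $|\varphi|\le1$ and
$\int|\xi||\hat\varphi|^2\le CP$ that equals the sign of $w$ on a set carrying
most of the mass of $|w|$. Distances are taken in the maximum norm, and
$Q(x,r)=x+[-r,r]^d$.

\emph{Step 1: a length scale for each amplitude.} For $j\in\Z$ put
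\[
 I_j=\{s:2^{j-1}\le|s|<2^{j+2}\},\quad S_j=\{2^j\le|w|<2^{j+1}\},\quad
 \tilde S_j=\{w\in I_j\}.
\]
We consider only the finitely many $j$ with $S_j\ne\emptyset$. Let $p_j$ be
the contribution to $P$ of the jumps that have a one-sided value in $I_j$. Let
$B_j$ be the set of $x$ such that, for some $a$,
\[
 |w(x)-w_a(x)|>\frac{2^j}{8d}\quad\text{and}\quad
 \{w(x),w_a(x)\}\cap I_j\ne\emptyset .
\]
A real number lies in at most three of the sets $I_j$. Hence
\begin{equation}\label{sums}
 \sum_jp_j\le6P,\qquad \sum_j2^j|B_j|\le C\beta,\qquad
 \sum_j2^j|\tilde S_j|\le C\|w\|_1 .
\end{equation}
After increasing $P$ and the $p_j$ by arbitrarily small amounts, we may assume
that $p_j>0$. Let $\theta>0$ be a small constant, to be fixed below, and let
$r_j$ be the power of two with
\begin{equation}\label{rj}
 \tfrac12\theta|\tilde S_j|<r_jp_j\le\theta|\tilde S_j| .
\end{equation}
Let $N_j$ be the set of $x$ such that, for some $a$, the segment
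$x+[-r_j,r_j]\bm e_a$ contains a jump of $w_a$ counted in $p_j$. Then
$|N_j|\le2r_jp_j\le2\theta|\tilde S_j|$. Put $Z_j=B_j\cup N_j$.

\emph{Step 2: good points.} Let $x\in S_j$ and $y\in[-r_j,r_j]^d$. Put
$x^a=x+(y_1,\dots,y_a,0,\dots,0)$, so that $x^0=x$ and $x^d=x+y$. We claim
that if none of $x^0,\dots,x^d$ lies in $Z_j$, then
\begin{equation}\label{path}
 |w(x^a)-w(x)|\le\frac{a\,2^j}{4d}\qquad(0\le a\le d).
\end{equation}
Assume this for $a-1$. Then $\frac342^j\le|w(x^{a-1})|\le\frac942^j$. Since
$x^{a-1}\notin B_j$, the value $w_a(x^{a-1})$ is within $2^j/(8d)$ of
$w(x^{a-1})$, and so it lies in $I_j$. The first jump of $w_a$ on the way from
$x^{a-1}$ to $x^a$ would therefore be counted in $p_j$. Since
$x^{a-1}\notin N_j$, there is no such jump. Thus
$w_a(x^a)=w_a(x^{a-1})\in I_j$. Since $x^a\notin B_j$, this value is within
$2^j/(8d)$ of $w(x^a)$, which proves \eqref{path}.

Let $\cM_a$ be the centered Hardy--Littlewood maximal operator over cubes in
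the first $a$ variables. Define
\[
 G_j=\{x\in S_j\setminus Z_j:\ \cM_a1_{Z_j}(x)\le2^{-d-2}/d
 \ \text{ for }a=1,\dots,d\},\qquad G=\bigcup_jG_j .
\]
The weak type $(1,1)$ inequality gives $|S_j\setminus G_j|\le C|Z_j|$. By
\eqref{sums}, we can fix $\theta=\theta(d)$ so that
\begin{equation}\label{lost}
 \int_{\R^d\setminus G}|w|\le C\sum_j2^j|Z_j|\le C\beta+\tfrac14\|w\|_1 .
\end{equation}
Averaging over $y\in[-r,r]^d$ and using \eqref{path}, we obtain the following
property.
\begin{itemize}
\item[($*$)] Let $x\in G_j$ and $r\le r_j$. Outside a fraction $2^{-d-2}$ of
$Q(x,r)$, the function $w$ has the sign of $w(x)$ and takes values in $I_j$.
\end{itemize}
We draw two conclusions. First,
\begin{equation}\label{sep}
 \dist(x,x')>\min(r_j,r_{j'})\quad\text{if }x\in G_j,\ x'\in G_{j'},\
 w(x)w(x')<0 .
\end{equation}
Indeed, otherwise the cubes of radius $\min(r_j,r_{j'})$ about $x$ and $x'$
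share at least a fraction $2^{-d}$ of their volume, contrary to ($*$). Second,
let $U_j$ be the open $r_j$-neighborhood of $G_j$. Take a maximal disjoint
family of cubes $Q(x,r_j)$ with $x\in G_j$. Their triples cover $U_j$, and at
least half of each cube lies in $\tilde S_j$. With \eqref{rj}, this gives
\begin{equation}\label{nbhd}
 |U_j|\le C|\tilde S_j|\le Cr_jp_j .
\end{equation}

\emph{Step 3: the test function.} Let $\Gamma_k^\pm$ be the union of the sets
$G_j\cap\{\pm w>0\}$ over all $j$ with $r_j=2^{-k}$. Put
\[
 \chi_k^\pm=\big(1-2^{k+1}\dist(\cdot,\Gamma_k^\pm)\big)_+,
\]
with $\chi_k^\pm=0$ if $\Gamma_k^\pm$ is empty. By \eqref{sep},
$\chi_k^+\chi_k^-=0$, and $\chi_l^\mp$ vanishes on $\Gamma_k^\pm$ for all
$l\ge k$. Start from $\varphi_k=0$ for very negative $k$, and let each finer
scale overwrite the coarser ones:
\[
 \varphi_k=(1-\chi_k^+-\chi_k^-)\varphi_{k-1}+\chi_k^+-\chi_k^- .
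\]
The sequence is eventually equal to a function $\varphi$. Each step is a
convex combination of $\varphi_{k-1}$, $1$ and $-1$, so $|\varphi_k|\le1$. On
$\Gamma_k^\pm$ we have $\varphi_k=\pm1$, and later steps preserve this value.
Hence $\varphi=\operatorname{sign}w$ on $G$. Moreover
$\|\nabla\varphi_k\|_\infty\le\|\nabla\varphi_{k-1}\|_\infty+C2^k$, which
gives $\|\nabla\varphi_k\|_\infty\le C2^k$.

By \eqref{nbhd} and \eqref{sums}, the increment
$\psi_k=\varphi_k-\varphi_{k-1}$ vanishes outside a set of measure
$2^{-k}b_k$, where $\sum_kb_k\le CP$. Thus $\|\psi_k\|_2^2\le C2^{-k}b_k$ and
$\|\nabla\psi_k\|_2^2\le C2^kb_k$. It follows that
\[
 \int|\xi||\hat\varphi|^2\le2\sum_{k\le l}\|\nabla\psi_k\|_2\|\psi_l\|_2
 \le C\sum_{k\le l}2^{-(l-k)/2}(b_kb_l)^{1/2}\le CP .
\]
Finally, \eqref{lost} and the Cauchy--Schwarz inequality give
\[
 \|w\|_1\le\int w\varphi+2\int_{\R^d\setminus G}|w|
 \le CP^{1/2}\|w\|_*+C\beta+\tfrac12\|w\|_1 . \qedhere
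\]
\end{proof}

\subsection{Stability on Images with Sparse Frame Coefficients}

We now pass from jumps to frame coefficients. The second inequality below
allows the coefficients to be only approximately sparse.

\begin{theorem}\label{stability}
There is a constant $C$, depending only on $d$ and the filters, such that for
all $h$ and all $w\in V_h$,
\begin{equation}\label{exact}
 \|w\|_1\le C\big(h^{d-1}\|W'w\|_0\big)^{1/2}\|Xw\| .
\end{equation}
Furthermore, for every finitely supported array $\alpha$ and every integer
$1\le n\le N$,
\begin{equation}\label{robust}
 \|w\|_1\le C\Big(h^{d-1}\|\alpha\|_0+\frac1{nh}\Big)^{1/2}\|Xw\|
 +Cn^m\|W'w-\alpha\|_1 .
\end{equation}
\end{theorem}

\begin{proof}
We identify filters with Laurent polynomials, $z_a$ being the shift along the
$a$th axis. By \eqref{UEP}, the greatest common divisor of $g_1,\dots,g_M$ is
$(1-z)^mb(z)$, where $b$ has no zero on the unit circle. Consider the ideal
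generated by the filters of $W'$. It contains $g_j(z_a)$ for each $j\ge1$, as
one sees by using $\sum_ig_i(z)g_i(1/z)=1$ in every variable other than $z_a$.
By B\'ezout's identity it contains $(1-z_a)^mb(z_a)$. Put
$v=b(z_1)\cdots b(z_d)w$. Then
\[
 (1-z_a)^mv=F_aW'w=F_a\alpha+e,\qquad e:=F_a(W'w-\alpha),
\]
where $F_a$ applies fixed finite convolutions to the bands and adds the
results. Since $1/b$ has summable Fourier coefficients, $\|w\|_1\le C\|v\|_1$.
Clearly $\|v\|_*\le C\|w\|_*$.

Fix $a$. The sequence $v$ is supported in a lattice cube of side $N+C$. Cut
the lines of this cube in direction $a$ into intervals $I$ of at most $n$
points, so that $F_a\alpha$ vanishes on each $I$ except possibly at its first
point. This takes at most $C(\|\alpha\|_0+N^d/n)$ intervals. Let $\pi_I$ be a
polynomial of degree less than $m$ that agrees with $v$ at the first
$\min(m,|I|)$ points of $I$. Summing the difference equation $m$ times gives
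\[
 \sum_I|v-\pi_I|\le n^m\sum_I|e| .
\]

The variation of $\pi_I$ on $I$ is at most $2m\max_I|\pi_I|$. By equivalence
of norms on polynomials, $\max_I|\pi_I|\le C|I|^{-1}\sum_I|\pi_I|$ with
$C=C(m)$. Divide $I$ into at most $K$ intervals of at most $\lceil|I|/K\rceil$
points, and replace $\pi_I$ on each by its first value. The error in
$\ell_1(I)$ is at most $CK^{-1}\sum_I|\pi_I|$. In this way we obtain a pixel
function $v_a$ with
\[
 \|v-v_a\|_1\le\frac CK\|v\|_1+Cn^m\|W'w-\alpha\|_1,\qquad
 P_a(v_a)\le CK\Big(h^{d-1}\|\alpha\|_0+\frac1{nh}\Big).
\]
Apply Proposition \ref{core} to $v,v_1,\dots,v_d$, and fix $K$ so large that
the terms $CK^{-1}\|v\|_1$ can be absorbed. This proves \eqref{robust}.

For \eqref{exact}, take $\alpha=W'w$ and cut the full lattice lines only at
the nonzero entries of $F_a\alpha$. Then $v$ is a polynomial on each interval,
and it vanishes on the unbounded ones. There are at most $C\|\alpha\|_0$
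bounded intervals, and we conclude as before.
\end{proof}

\begin{remark}\label{sharp}
Let $\ell\le1/2$ be a multiple of $h$. Let $\vartheta_\ell\in V_h$ be $1$ for
$0<x_1<\ell$, be $-1$ for $\ell<x_1<2\ell$, and be zero elsewhere in $\Omega$.
It is the $x_1$-derivative of a function bounded by $\ell$ with the same
support. By H\"older's inequality,
\begin{equation}\label{slab}
 \int|\xi|^{-2s}|\hat\vartheta_\ell|^2\le2\ell^{1+2s}\qquad(0\le s\le1).
\end{equation}
Also $J(\vartheta_\ell)\le C$ and $\|\vartheta_\ell\|_p=(2\ell)^{1/p}$. So
\eqref{exact} fails in $L^p$ for every $p>1$. It also fails for operators that
smooth by more than half a derivative. The X-ray transform is exactly the
borderline case.
\end{remark}

\section{CT Image Reconstruction}\label{CT}

In this section we bound the error of the $\ell_0$ model from above. We then
bound from below the errors of the analysis based approach and of general
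convex models.

\subsection{The $\ell_0$ Model}

\begin{theorem}\label{ctupper}
Let $A=X$, or let $A$ be any operator with $\|Aw\|\ge\|w\|_*$ on $V_h$.
Suppose that $u\in\cY$, $J(u)\le P$ and $\|f-Au\|\le\delta$. Take
$\lambda=\delta^2/P$, and let $K\ge1$. Then every $v\in\cY$ with
$E(v)\le K\min_\cY E$ satisfies
\[
 \|v-u\|_1\le CK\sqrt P\,\delta ,
\]
where $C$ depends only on $d$ and the filters.
\end{theorem}

\begin{proof}
We have $E(v)\le KE(u)\le\frac32K\delta^2$. Hence
$\|A(v-u)\|\le(1+\sqrt{3K})\delta$, and
$h^{d-1}\|W'(v-u)\|_0\le J(v)+J(u)\le(1+\frac32K)P$. Now apply \eqref{exact}.
\end{proof}

The bound is optimal for $A=X$, $\cY=V_h$ and $C\le P\le N$. To see this, let
$w$ be the sum of $\lfloor1/(2\ell)\rfloor$ adjacent translates of
$\vartheta_\ell$, with $\ell$ of order $1/P$ and $J(w)\le P$. Then
$\|w\|_1\ge1/2$ and $\|w\|_*^2\le\ell$. The images $0$ and
$\delta\ell^{-1/2}w$ have data within $\delta$ of each other, so every method
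has error at least $c\sqrt P\delta$ on one of them.

\begin{remark}\label{PD}
The PD method produces pairs $(v,\alpha)$ with $\alpha$ sparse and
$Wv-\alpha$ small. Let $\alpha'$ be the part of $\alpha$ in the bands of $W'$.
With $A,u,f$ as in Theorem \ref{ctupper}, inequality \eqref{robust} applied to
$v-u$ and $\alpha'-W'u$ gives
\[
 \|v-u\|_1\le C\Big(P+h^{d-1}\|\alpha'\|_0+\frac1{nh}\Big)^{1/2}
 (\|Av-f\|+\delta)+Cn^m\|W'v-\alpha'\|_1 .
\]
This a posteriori bound holds for every iterate and assumes no optimality.
\end{remark}

\subsection{The Analysis Based Approach}

Let $\TV$ denote total variation in the open cube $\Omega$. We consider
penalties on $V_h$ with
\begin{equation}\label{tvlike}
 c\TV(v)\le R(v)\le C\TV(v).
\end{equation}
Up to a normalizing power of $h$, this includes the isotropic and anisotropic
analysis based penalties for B-spline framelets, with periodic extension, a
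fixed number of levels, and fixed positive weights on the high-pass bands.
Indeed, their high-pass filters generate the same ideal as
$1-z_1,\dots,1-z_d$. As in \cite{FG}, the proof shows that small and large
parameters fail on different images.

\begin{theorem}\label{cttv}
Assume \eqref{tvlike}, and let $\cY$ contain all $v\in V_h$ with $0\le v\le1$.
Let $\delta$ be small, $h\le\delta^2$ and $\lambda>0$. Then there are
$u\in V_h$ and $f$, with $0\le u\le1$, $J(u)\le C$ and $\|f-Xu\|\le\delta$,
such that every minimizer $v$ of $\frac12\|Xv-f\|^2+\lambda R(v)$ over $\cY$
satisfies $\|v-u\|_1\ge c\delta^{4/5}$.
\end{theorem}

\begin{proof}
Put $u^\circ=\frac121_\Omega$, $r=\delta^{2/5}$ and $s=r^2$. Let $\gamma>0$ be
a small constant.

Suppose first that $\lambda\le\gamma s^2$. Let $\zeta(x)=\chi(x)\cos(x_1/r)$
with a fixed nonzero $\chi\in C_c^\infty(\Omega)$. Let $\zeta^h$ be its
orthogonal projection onto $V_h$, so that $\|\zeta-\zeta^h\|_2\le Ch/r$. If
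$\chi$ is scaled by a small constant, then $|\zeta|\le1$ and
\[
 \|\zeta^h\|_*^2\le r,\qquad \int|\xi||\hat\zeta|^2\le C/r,\qquad
 \TV(\zeta^h)\le C/r,\qquad \langle\zeta^h,\zeta\rangle\ge c .
\]
Take $u=u^\circ$ and $f=X(u+s\zeta^h)$. The noise has norm at most
$s\sqrt r=\delta$. Comparing $v$ with $u+s\zeta^h$ gives
$\|v-u-s\zeta^h\|_*^2\le C\lambda s/r\le C\gamma s^2r$. Therefore
\[
 \|v-u\|_1\ge\langle v-u,\zeta\rangle\ge cs-C\sqrt\gamma\,s .
\]
We fix $\gamma$ so that this is at least $cs/2$.

Suppose now that $\lambda>\gamma s^2$. Take $u=u^\circ+\vartheta_\ell/4$ and
$f=Xu$. Comparing $v$ with $u^\circ$ and using \eqref{slab}, we get
$\TV(v)\le C\ell^2/(\gamma s^2)$. Choose a multiple $\ell$ of $h$, of order
$s$, for which this is at most $1/4$. We have
$\langle\vartheta_\ell,v\rangle\le\ell\TV(v)$ and
$\langle\vartheta_\ell,u\rangle=\ell/2$. Hence $\|v-u\|_1\ge\ell/4$.
\end{proof}

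\subsection{General Convex Models}\label{general}

We call a map $\cT:H\to L^2(\Omega)$ \emph{nonexpansive} if
\[
 \|A\cT f-A\cT f'\|\le\|f-f'\|\qquad\text{for all }f,f'\in H .
\]
Every solution map of a convex model is nonexpansive, by Moreau's argument
\cite{Mor}. Indeed, if $v,v'$ solve \eqref{convex} for $f,f'$, then
$\langle f-Av,A(v'-v)\rangle\le R(v')-R(v)$. Adding the symmetric inequality
gives $\|A(v-v')\|^2\le\langle f-f',A(v-v')\rangle$.

A \emph{cartoon} is a nonzero finite linear combination of indicator functions
of Lipschitz domains compactly contained in $\Omega$. From now on a vector
subscript denotes translation, as in $u_t=u(\cdot-t)$. Given a cartoon $u$,
fix $\tau>0$ so that $u_t$ is a cartoon for all $t\in Q:=[0,\tau]^d$. Put
\[
 \cE_\delta(\cT,u)=\sup\big\{\|\cT f-u_t\|_1:\ t\in Q,\
 \|f-Au_t\|\le\delta\big\}.
\]
If $u^h\in V_h$ is obtained by sampling $u_t$ at the pixel centers, then
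\begin{equation}\label{sample}
 J(u^h)\le C,\qquad \|u^h-u_t\|_1+\|u^h-u_t\|_2^2\le Ch .
\end{equation}
So by Theorem \ref{ctupper}, the $\ell_0$ model for CT with $h\le\delta^2$ has
$\cE_\delta\le C\delta$, provided that $\cY$ contains these sampled images.

The idea behind our lower bounds is that a blurred image is an average of
translates of the sharp one, so a convex penalty cannot consistently prefer
the sharp one. The next lemma makes this quantitative. We assume that
$\|Aw\|^2=\int\sigma|\hat w|^2$, where $\sigma=|\xi|^{-1}$ for CT and
$\sigma=|\hat\sk|^2$ for convolution with $\sk$.

\begin{lemma}\label{pair}
Let $\cT$ be nonexpansive and let $\kappa$ be a symmetric probability measure.
Put $\tilde u=\kappa*u$, define $\Phi$ by $\hat\Phi=\sigma\hat\kappa\hat u$,
and let $e(t)=\cT(A\tilde u_t)-u_t$. If $t,t+z\in Q$, then
\[
 \langle e(t+z)-e(t),\Phi_t-\Phi_{t+z}\rangle\ge
 D(z):=\int\sigma|\hat u|^2\,\hat\kappa(1-\hat\kappa)(2-2\cos z\cdot\xi)\,d\xi.
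\]
\end{lemma}

\begin{proof}
Let $f=A\tilde u_t$ and $f'=A\tilde u_{t+z}$. Then
$\langle A\cT f-A\cT f',f-f'\rangle\le\|f-f'\|^2$. The left side equals
\[
 \langle e(t)-e(t+z),\Phi_t-\Phi_{t+z}\rangle
 +\int\sigma|\hat u|^2\hat\kappa\,(2-2\cos z\cdot\xi).
\]
The right side equals $\int\sigma|\hat u|^2\hat\kappa^2(2-2\cos z\cdot\xi)$.
\end{proof}

\begin{theorem}\label{ctlower}
Let $A=X$ and let $u$ be any cartoon. There are $c,\delta_0>0$, depending only
on $u$ and $\tau$, such that for all $\delta\le\delta_0$ and all nonexpansive
$\cT$,
\[
 \cE_\delta(\cT,u)\ge c\,\delta\sqrt{\log(1/\delta)} .
\]
\end{theorem}

\begin{proof}
We first note that
\begin{equation}\label{modulus}
 \|u-u_z\|_2^2\asymp\|u-u_z\|_1\asymp\min(|z|,1).
\end{equation}
The first relation holds because $u$ takes finitely many values. In the
second, the upper bound holds because $u$ has bounded variation. For the lower
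bound, $u$ and $u_{nz}$ have disjoint supports when
$n=\lceil\sqrt d/|z|\rceil$, and so $2\|u\|_1\le n\|u-u_z\|_1$.

Let $\kappa(z)=c\,\eps(\eps^2+|z|^2)^{-(d+1)/2}$ be the Poisson kernel, so
that $\hat\kappa=\exp(-\eps|\xi|)$. For small $\eps$, \eqref{modulus} gives
\begin{align*}
 \int(1-\hat\kappa)|\hat u|^2&=\frac12\int\kappa(z)\|u-u_z\|_2^2\,dz
 \asymp\eps\log\frac1\eps,\\
 \int(1-\hat\kappa)^2|\hat u|^2&\le\int\min(1,\eps^2|\xi|^2)|\hat u|^2
 \le C\eps^{-d}\int_{|z|\le\eps}\|u-u_z\|_2^2\,dz\le C\eps .
\end{align*}
Since $1-\hat\kappa\le\eps|\xi|$, the first estimate implies
$\|X(\tilde u-u)\|^2\le C\eps^2\log(1/\eps)$. We take $\eps$ to be a small
constant multiple of $\delta/\sqrt{\log(1/\delta)}$, so that this is at most
$\delta^2$. Then $\|e(t)\|_1\le\cE:=\cE_\delta(\cT,u)$ for all $t\in Q$.

Let $d\nu=|z|^{-d-1}dz$, so that $\int(2-2\cos z\cdot\xi)\,d\nu=c_d|\xi|$. We
have $0\le D\le4\eps\|u\|_2^2$. Hence the two estimates above give
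\begin{equation}\label{Dlower}
 \int_{|z|\le\tau/2}D\,d\nu\ge c_d\int\hat\kappa(1-\hat\kappa)|\hat u|^2
 -C\eps\ge c\,\eps\log\frac1\eps .
\end{equation}

The function $\Phi$ is the convolution of $\kappa$ with the Riesz potential
$c|x|^{1-d}*u$. As $u$ is bounded with compact support, we have
$\|\Phi\|_\infty\le C$ and $\|\Phi-\Phi_z\|_\infty\le C|z|^{1/2}$, uniformly
in $\eps$. Also $\Phi$ is smooth with bounded derivatives, and
$\int(\Phi_z+\Phi_{-z}-2\Phi)\,d\nu=-c_d\tilde u$. Therefore
\begin{equation}\label{generator}
 \Big\|\int_{|z|\le\tau/2}(\Phi_z+\Phi_{-z}-2\Phi)\,d\nu\Big\|_\infty\le C .
\end{equation}

The pairing $\langle e(t),\Phi_s\rangle=\langle Xe(t),X\tilde u_s\rangle$ is
continuous in $(t,s)$, since $\cT$ is nonexpansive. For $|z|\le\tau/2$ we
integrate Lemma \ref{pair} over $t\in Q\cap(Q-z)$, and change variables in the
term containing $e(t+z)$. This gives
\begin{align*}
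 (\tau/2)^dD(z)&\le\int_{Q\cap(Q+z)}\langle e(t),\Phi_{t-z}-\Phi_t\rangle\,dt
 +\int_{Q\cap(Q-z)}\langle e(t),\Phi_{t+z}-\Phi_t\rangle\,dt\\
 &\le\int_Q\langle e(t),\Phi_{t+z}+\Phi_{t-z}-2\Phi_t\rangle\,dt
 +C\cE|z|^{3/2}.
\end{align*}
Integrate this against $\nu$ over $|z|\le\tau/2$. By \eqref{Dlower} and
\eqref{generator}, we obtain $c\,\eps\log(1/\eps)\le C\cE$, which is the
assertion.
\end{proof}

\section{Image Deconvolution}\label{blur}

In this section $d=2$, $H=L^2(\R^2)$ and $Av=\sk*v$, where $\sk$ is a
probability measure. A \emph{block image} is a cartoon $u=\gamma1_U$, where
$0<\gamma\le1$ and $U$ is a finite union of rectangles with sides parallel to
the axes. We keep the notation $Q$ and $\cE_\delta$ of Section \ref{general}.
Constants may depend on $u$, $\tau$ and $\sk$.

In \eqref{l0} we take $\cY=\{v\in V_h:0\le v\le1\}$ and
$J(v)=h\|W'v\|_0$. We use either the Haar framelets ($M=1$) or the piecewise
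linear framelets ($M=2$). Up to shifts and constant factors, their filters are
$1+z,\,1-z$ and $(1+z)^2,\,1-z^2,\,(1-z)^2$, respectively.

\subsection{The $\ell_0$ Model}

Choose a rectangular grid on the plane, with bounded cells whose sides are at
least $4\rho_0>0$, such that $u$ has a constant value $u_B$ on each cell $B$.
Rows and columns are horizontal and vertical lines. We measure sets of lines
by their intercepts, and $\int\cdot\,dL$ runs over both families. Let $n_v(L)$
be the number of jumps of $v$ on the line $L$. We will use the following
observation.
\begin{equation}\label{near}
 \text{If }\int_L|v-u|<\frac{\gamma\rho_0}2,\text{ then $v$ jumps within
 $\rho_0$ of each jump of $u$ on $L$.}
\end{equation}
Indeed, if $v$ were constant on such an interval, the integral would be at
least $\gamma\rho_0$. The first lemma shows that the $\ell_0$ penalty controls
the number of extra jumps.

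\begin{lemma}\label{count}
Let $h$ be small, let $u^h$ be the sampled image of $u$, and let $v\in\cY$
satisfy $\mu:=\|v-u\|_1\ge h$. Then
\[
 J(v)-J(u^h)\ge c\int|n_v-n_u|\,dL-C\mu .
\]
\end{lemma}

\begin{proof}
Away from the vertices, a vertical edge of $u^h$ produces $M$ nonzero
coefficients per row in each of the $M$ bands $(j,0)$, and none in the other
bands. Horizontal edges are similar. Hence $J(u^h)\le M^2\int n_u\,dL+Ch$.

Let $v'$ be the result of filtering $v$ vertically with $g_0$. The bands
$(j,0)$ of $v$ are obtained by applying $g_j$ to the rows of $v'$. Let $q(L)$
be the number of their nonzero entries on the row $L$. If $M=1$, then
$q=n_{v'}$. If $M=2$, the entries are multiples of $d_k+d_{k-1}$ and
$d_k-d_{k-1}$, where $d_k$ are the successive differences of the row. A
maximal run of $s$ nonzero differences then gives two nonzero entries at each
end and at least $s-1$ inside. So $q$ is at least $n_{v'}$ plus three times
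the number of runs.

Since $\|v'-u\|_1\le\mu+Ch\le C\mu$, observation \eqref{near} applies to $v'$
on all rows outside a set of measure $C\mu$. On such rows $n_{v'}\ge n_u$, and
\begin{equation}\label{rowcount}
 q\ge M^2n_u+\tfrac12|n_{v'}-n_u| .
\end{equation}
This is clear if $M=1$, or if $M=2$ and there are at least $n_u$ runs.
Otherwise one run joins the $\rho_0$-neighborhoods of two jumps of $u$. Then
$q\ge n_{v'}\ge2\rho_0/h\ge7n_u$, and \eqref{rowcount} holds again. On the
exceptional rows, \eqref{rowcount} holds up to an additive constant, because
$q\ge n_{v'}$.

Let $J_{\rm mix}$ be the part of $J(v)$ that comes from the bands $(j,j')$
with $j,j'\ge1$. The polynomial $1-z$ divides $1-g_0$ and lies in the ideal
generated by $g_1,\dots,g_M$. So $(1-z_1)(v-v')$ is obtained from these bands
by fixed finite convolutions. Hence the integral of $|n_v-n_{v'}|$ over the
rows is at most $CJ_{\rm mix}$. We integrate \eqref{rowcount} over the rows,
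do the same for the columns, and add $J_{\rm mix}$. This gives
\[
 J(v)\ge M^2\int n_u\,dL+c\int|n_v-n_u|\,dL-C\mu . \qedhere
\]
\end{proof}

The second lemma shows that a perturbation with few extra jumps cannot be
hidden by the blur.

\begin{lemma}\label{rigid}
For each $K$ there is $c>0$ with the following property. Let $v$ be supported
in $[-1,2]^2$, have values in $[0,1]$, and be constant on the cells of some
rectangular grid. Put $\mu=\|v-u\|_1$. If $\int|n_v-n_u|\,dL\le K\mu$, then
$\|A(v-u)\|_2\ge c\mu$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of such $v$ with $\mu>0$ and
$\|A(v-u)\|_2=o(\mu)$. We omit its index. Any weak limit of the measures
$(v-u)/\mu$ has compact support, and its Fourier transform vanishes near $0$
because $\hat\sk(0)=1$. So the limit is zero, and $(v-u)/\mu\to0$ weakly. The
functions $v$ are bounded in $BV$, hence precompact in $L^1$. It follows that
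$\mu\to0$. We will show that there is too little cancellation in $v-u$ for
this weak convergence to hold.

\emph{Step 1: cells.} Call a line \emph{good} if it belongs to neither grid,
$n_v(L)=n_u(L)$, and $\int_L|v-u|<\gamma\rho_0/2$. The bad lines have measure
$O(\mu)$. By \eqref{near}, on a good line $v$ has exactly one jump within
$\rho_0$ of each jump of $u$, and no other jumps.

The \emph{core} of a cell $B$ is the set of its points at distance more than
$\rho_0$ from $\partial B$. Inside the core, $v$ is constant along each good
line. Good rows and good columns cross, so these constants have a common value
$c_B$. Thus $v=c_B$ in the core, except at points that lie on both a bad row
and a bad column. These have area $O(\mu^2)$. Testing the weak convergence
inside the core gives $c_B-u_B=o(\mu)$. Let $\bar u$ equal $c_B$ on each cell
$B$, and put $w=v-\bar u$. Then
\begin{equation}\label{weak}
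 w/\mu\to0\ \text{ weakly},\qquad \|w\|_1/\mu\to1 .
\end{equation}

Now take any good row through $B$, not necessarily through its core. Over the
horizontal range of the core, $v$ is constant on this row, with a value within
$\gamma/4$ of $u_B$. By intersecting with a good column through the core, we
see that this value is either $c_B$, or $c_{B'}$ for a neighboring cell with
$u_{B'}\ne u_B$. Only the first case is possible. The same argument applies to
columns, and we obtain the following description.
\begin{itemize}
\item[($\dagger$)] On a good line, $w$ is nonzero exactly between each jump of
$u$ and the corresponding jump of $v$. There $v$ takes the value that $\bar u$
has on the other side of the jump of $u$.
\end{itemize}

\emph{Step 2: edges.} Fix $\rho\in(0,\rho_0)$, and surround each vertex of the
grid by the square of side $2\rho$ centered at it. Outside these squares, the
support of $w$ is covered, up to a null set, by finitely many fixed rectangles
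of the form $I\times I'$ below and by similar ones with the axes exchanged.
Here $I'=(y_0+\rho,y_1-\rho)$ for consecutive horizontal grid lines
$y_0<y_1$. The interval $I$ contains one vertical grid line and ends at the
midpoints of the two adjacent cells. For $y\in I'$ put
\[
 F(y)=\int_Iw(x,y)\,dx,\qquad \tilde F(y)=\int_I|w(x,y)|\,dx .
\]
If $v$ jumps at a height in $I'$ on a good column, then ($\dagger$) gives
$\int_L|v-u|\ge\gamma\rho/2$. So all columns on which $v$ jumps at a height in
$I'$ have measure $O_\rho(\mu)$. By hypothesis, the integral of $n_v$ over
them is also $O_\rho(\mu)$. Since $\bar u$ does not depend on $y$ in
$I\times I'$, both $F$ and $\tilde F$ have variation $O_\rho(\mu)$. As
$\int\tilde F=O(\mu)$, we get $\sup\tilde F=O_\rho(\mu)$. Therefore the bad
rows contribute only $O_\rho(\mu^2)$ to $\int\tilde F$.

On a good row, $w$ has one sign in $I$ and is supported within $\rho_0$ of the
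grid line. So $F$ changes by $O_\rho(\mu^2)$ in $L^1(I')$ if we replace $1_I$
in its definition by a continuous cutoff supported in $I$ and equal to $1$ on
that neighborhood. By \eqref{weak}, $F/\mu\to0$ in distributions. Being
bounded in $BV$, it tends to $0$ in $L^1(I')$. Since $\tilde F=|F|$ on good
rows, $\int\tilde F=o(\mu)$. We conclude that the integral of $|w|$ outside
the vertex squares is $o(\mu)$. By \eqref{weak} again, $\int_Sw=o(\mu)$ for
each vertex square $S$.

\emph{Step 3: vertices.} The points of $S$ that lie on a bad line have area at
most $C\rho\mu$, with $C$ independent of $\rho$. We claim that $w$ does not
take both signs on the rest of $S$. Suppose that $w(p)w(p')<0$ at two such
points, lying in cells $B$ and $B'$. By ($\dagger$), $u_B\ne u_{B'}$. Also by
($\dagger$), both cells adjacent to $B$ at this vertex have a gray level
different from $u_B$, and likewise for $B'$. As there are only two levels, $B$
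and $B'$ cannot be diagonally opposite.

By symmetry, we may assume that $B$ and $B'$ lie side by side, and that $p'$
is no farther than $p$ from the horizontal grid line. Let $p''\in B$ be the
intersection of the column of $p$ with the row of $p'$. Property ($\dagger$)
for that column gives $w(p'')\ne0$. But on that row, $w$ is nonzero in $S$
only on the side of $B'$. This contradiction proves the claim.

Hence $\int_S|w|\le|\int_Sw|+C\rho\mu$. Summing over the finitely many
relevant vertices gives $\|w\|_1\le C\rho\mu+o(\mu)$. For small $\rho$ this
contradicts \eqref{weak}.
\end{proof}

\begin{theorem}\label{blurupper}
Let $u$ be a block image and let $\sk$ be any probability measure. Let
$\delta$ be small, $h\le\delta^2$ and $\lambda=\delta$. Suppose that
$f=Au_t+\eta$, where $t\in Q$ and
\begin{equation}\label{noise}
 |\langle\eta,Aw\rangle|\le\delta(\|Aw\|_2+\|w\|_1)\qquad
 \text{for all }w\in V_h .
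\end{equation}
In particular, $\|\eta\|_2\le\delta$ suffices. Then every minimizer $v$ of
\eqref{l0} satisfies $\|v-u_t\|_1\le C\delta$.
\end{theorem}

\begin{proof}
Both lemmas hold for $u_t$ with constants independent of $t$. For Lemma
\ref{count} this is clear from its proof, and for Lemma \ref{rigid} it follows
by translating $v$. Let $\mu=\|v-u_t\|_1$. We may assume that $\mu\ge\delta$.
Let $u^h$ be the sampled image of $u_t$, and put $w=v-u^h$. From
$E(v)\le E(u^h)$, \eqref{sample} and \eqref{noise}, we get
\[
 \tfrac12\|Aw\|_2^2+\delta\big(J(v)-J(u^h)\big)\le\langle f-Au^h,Aw\rangle
 \le C\delta\|Aw\|_2+C\delta\mu\le\tfrac14\|Aw\|_2^2+C\delta\mu .
\]
By Lemma \ref{count}, it follows that $\int|n_v-n_{u_t}|\,dL\le C\mu$ and
$\|Aw\|_2^2\le C\delta\mu$. Lemma \ref{rigid} now gives
$c\mu\le\|A(v-u_t)\|_2\le C\sqrt{\delta\mu}+C\delta$. Hence $\mu\le C\delta$.
\end{proof}

\subsection{General Convex Models}

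We now take $\sk=\sk_1\otimes\sk_2$, where $\sk_1$ is the uniform distribution
on an interval and $\sk_2$ is any probability measure on $\R$. This is a
horizontal motion blur if $\sk_2$ is a point mass. It is the uniform blur if
$\sk_2$ is also uniform on an interval.

\begin{theorem}\label{blurlower}
Let $\sk$ be as above and let $u$ be any block image. There are $c,\delta_0>0$
such that for all $\delta\le\delta_0$ and all nonexpansive $\cT$,
\[
 \cE_\delta(\cT,u)\ge c\,\delta^{2/3}.
\]
\end{theorem}

\begin{proof}
Let $z=\eps\bm e_1$ and $\Delta v=v_z+v_{-z}-2v$. The function $Au$ is
continuous, piecewise linear and compactly supported in $x_1$, with knots in a
fixed finite set $\{s_i\}$. Let $\beta_i\in L^2(\R)$ be its change of slope at
$s_i$, as a function of $x_2$. These functions are not all zero, since
$Au\ne0$. We have $A\Delta u=\sum_i(\eps-|x_1-s_i|)_+\beta_i(x_2)$. Hence
$\|A\Delta u\|_2^2=c_1\eps^3$ for small $\eps$, with a constant $c_1>0$.

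Let $\kappa$ have mass $3/4$ at $0$ and mass $1/8$ at each of $\pm z$. Then
$\tilde u=u+\Delta u/8$, $\hat\kappa\ge1/2$, and
$1-\hat\kappa=(2-2\cos z\cdot\xi)/8$. So $D(z)\ge c_1\eps^3/16$. Choose $\eps$
by $c_1\eps^3=64\delta^2$, so that $\|A(\tilde u-u)\|_2=\delta$. The measure
$\sk-\sk_z$ has total variation at most $C\eps$. Since $\Phi$ is $\tilde u$
convolved with $\sk$ and with its reflection,
\[
 \|\Phi-\Phi_z\|_\infty\le C\eps,\qquad\|\Delta\Phi\|_\infty\le C\eps^2 .
\]
Let $n=\lfloor\tau/\eps\rfloor$. We add the inequalities of Lemma \ref{pair}
for $t=0,z,\dots,(n-1)z$ and sum by parts:
\begin{align*}
 \frac{c_1}{16}n\eps^3&\le\sum_{i=1}^{n-1}\langle e(iz),\Delta\Phi_{iz}\rangle
 +\langle e(0),\Phi_z-\Phi\rangle+\langle e(nz),\Phi_{(n-1)z}-\Phi_{nz}\rangle\\
 &\le C(n\eps^2+\eps)\max_{0\le i\le n}\|e(iz)\|_1 .
\end{align*}
Hence $\|e(t)\|_1\ge c\eps\ge c\delta^{2/3}$ for some $t\in Q$.
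\end{proof}

\subsection{Gaussian Noise}

Finally, we show that the gap does not depend on an adversarial choice of
noise. Let $f=Au_t+\delta\Xi$, where $\Xi$ is standard Gaussian white noise on
$L^2(\R^2)$. For a model posed on $V_h$, the data term is read as
$\frac12\|Av\|_2^2-\langle Av,f\rangle$. It involves only the projection of
$f$ onto the finite-dimensional space $AV_h$.

\begin{theorem}\label{white}
Let $\sk$ be a uniform blur, let $u$ be a block image, and let $\delta$ be
small. Let $h\le\delta^2$ and $\lambda=C_1\delta\sqrt{\log(1/\delta)}$, with
$C_1$ a sufficiently large constant. Then any measurable choice of minimizer
$v$ of \eqref{l0} satisfies
\[
 \sup_{t\in Q}\big(\E\|v-u_t\|_1^2\big)^{1/2}\le C\delta\sqrt{\log(1/\delta)}.
\]
On the other hand, for every $h$ and every convex model on $V_h$, the solution
map $\cT$ satisfies
\[
 \sup_{t\in Q}\big(\E\|\cT f-u_t\|_1^2\big)^{1/2}\ge c\,\delta^{2/3}.
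\]
\end{theorem}

\begin{proof}
The field $Y=A^*\Xi$ is Gaussian with bounded variance, and
$\E|Y(x)-Y(y)|^2\le C|x-y|$. By Dudley's entropy bound and the Borell--TIS
inequality \cite{AT}, we have $\sup_\Omega|Y|\le C_1\sqrt{\log(1/\delta)}$
with probability at least $1-\delta^2$. On this event \eqref{noise} holds with
$\lambda$ in place of $\delta$, and Theorem \ref{blurupper} gives
$\|v-u_t\|_1\le C\lambda$. Otherwise the error is at most $1$. This proves the
first bound.

For the second, note that $\cT$ is Lipschitz because $A$ is injective on
$V_h$. So the map $g\mapsto\E\,\cT(g+\delta\Xi)$ is well defined, and it is
nonexpansive. Applying the proof of Theorem \ref{blurlower} to it, we find
$t\in Q$ with
\[
 \E\|\cT(A\tilde u_t+\delta\Xi)-u_t\|_1\ge c\delta^{2/3},\qquad
 \|A\tilde u_t-Au_t\|_2=\delta .
\]
The projections of $A\tilde u_t+\delta\Xi$ and $Au_t+\delta\Xi$ onto $AV_h$
are Gaussian vectors with covariance $\delta^2I$, and their means are at most
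$\delta$ apart. The density of the first law with respect to the second
therefore has second moment at most $\exp(1)$. The Cauchy--Schwarz inequality
completes the proof.
\end{proof}

\section{Conclusion}\label{conclude}

We have shown that tomography is Lipschitz stable in $L^1$ on images with
sparse wavelet frame coefficients, and that the $\ell_0$ model of \cite{ZDL}
turns this into an optimal linear error rate. No convex model attains that
rate, even on the translates of a single cartoon. For block images under
uniform blur, the advantage of the $\ell_0$ model over all convex models is a
power of the noise level.

These results have limits. The rates for the $\ell_0$ model concern global
minimizers, or minimizers up to a constant factor in CT. We have not shown
that the PD method finds them, although Remark \ref{PD} bounds the error of
whatever it finds. The CT results assume complete data. The lower bounds
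concern one convex model at each noise level, and do not cover rules that
choose the model from the data. Finally, Theorem \ref{blurupper} includes the
Gaussian blur used in \cite{ZDL}, but we prove no barrier for that kernel.

\begin{thebibliography}{99}

\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry},
Springer, 2007.

\bibitem{AM} M. del \'Alamo and A. Munk, \emph{Total variation multiscale
estimators for linear inverse problems}, Inf. Inference 9 (2020);
arXiv:1905.08515.

\bibitem{AAS} G. S. Alberti, \'A. Arroyo and M. Santacesaria, \emph{Inverse
problems on low-dimensional manifolds}, Nonlinearity 36 (2023).

\bibitem{AFST} G. S. Alberti, A. Felisi, M. Santacesaria and S. I. Trapasso,
\emph{Compressed sensing for inverse problems and the sample complexity of the
sparse Radon transform}, arXiv:2302.03577.

\bibitem{AV} G. Alessandrini and S. Vessella, \emph{Lipschitz stability for
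the inverse conductivity problem}, Adv. in Appl. Math. 35 (2005).

\bibitem{BBM} L. Boysen, S. Bruns and A. Munk, \emph{Jump estimation in
inverse regression}, Electron. J. Stat. 3 (2009).

\bibitem{CDOS} J.-F. Cai, B. Dong, S. Osher and Z. Shen, \emph{Image
restoration: total variation, wavelet frames, and beyond}, J. Amer. Math. Soc.
25 (2012).

\bibitem{CENR} E. J. Cand\`es, Y. C. Eldar, D. Needell and P. Randall,
\emph{Compressed sensing with coherent and redundant dictionaries}, Appl.
Comput. Harmon. Anal. 31 (2011).

\bibitem{CM} M. Celentano and A. Montanari, \emph{Fundamental barriers to
high-dimensional regression with convex penalties}, Ann. Statist. 50 (2022);
arXiv:1903.10603.

\bibitem{CO} E. Cinti and F. Otto, \emph{Interpolation inequalities in pattern
formation}, J. Funct. Anal. 271 (2016); arXiv:1509.01189.

\bibitem{CDDD} A. Cohen, W. Dahmen, I. Daubechies and R. DeVore,
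\emph{Harmonic analysis of the space BV}, Rev. Mat. Iberoamericana 19 (2003).

\bibitem{DFGHS} W. Dahmen, B. Faermann, I. G. Graham, W. Hackbusch and S. A.
Sauter, \emph{Inverse inequalities on non-quasi-uniform meshes and application
to the mortar element method}, Math. Comp. 73 (2004).

\bibitem{FG} Z. Fan and L. Guan, \emph{Approximate $\ell_0$-penalized
estimation of piecewise-constant signals on graphs}, Ann. Statist. 46 (2018);
arXiv:1703.01421.

\bibitem{GHS} M. Grasmair, M. Haltmeier and O. Scherzer, \emph{Sparse
regularization with $l^q$ penalty term}, Inverse Problems 24 (2008).

\bibitem{HW} M. Holler and B. Wirth, \emph{Exact reconstruction and
reconstruction from noisy data with anisotropic total variation},
arXiv:2207.04757.

\bibitem{LZ} Z. Lu and Y. Zhang, \emph{Sparse approximation via penalty
decomposition methods}, SIAM J. Optim. 23 (2013).

\bibitem{Mor} J.-J. Moreau, \emph{Proximit\'e et dualit\'e dans un espace
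hilbertien}, Bull. Soc. Math. France 93 (1965).

\bibitem{Nat} F. Natterer, \emph{The Mathematics of Computerized Tomography},
Teubner and Wiley, 1986.

\bibitem{RR} R. Ramlau and W. Ring, \emph{Regularization of ill-posed
Mumford--Shah models with perimeter penalization}, Inverse Problems 26 (2010).

\bibitem{RS} A. Ron and Z. Shen, \emph{Affine systems in $L_2(\R^d)$: the
analysis of the analysis operator}, J. Funct. Anal. 148 (1997).

\bibitem{ZDL} Y. Zhang, B. Dong and Z. Lu, \emph{$\ell_0$ minimization for
wavelet frame based image restoration}, Math. Comp. 82 (2013);
arXiv:1105.2782.

\end{thebibliography}
\end{document}
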